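# Optimal Noise Injection for Sequential Change Point Detection with Learned Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising score matching makes it possible to monitor a data stream without a parametric model. The existing delay bound for this approach has no accompanying false alarm guarantee, and its dependence on the injected noise is unspecified. We give a CUSUM procedure, built from the same kind of score models, with a guaranteed average run length and an explicit Kullback–Leibler delay bound. The bound holds for arbitrary distributions and any finite set of noise levels. Lower bounds then identify the best use of noise. For data of radius $R$ in $\mathbb R^d$ and score error $\varepsilon$, a single noise level has the sharp critical value $R/\sqrt{2\log(1/\varepsilon)}$. Below it, a change of constant size can be undetectable. Above it, we determine the minimax error as a function of the noise scale. With $K$ levels and $\log(1/\varepsilon)\gtrsim d$, the minimax error is $\Theta(d/\log(1/\varepsilon))^{2K}$, up to an additive $O(K\sqrt\varepsilon)$.

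## I. Introduction

A sequential detector must react quickly to a change in distribution while rarely raising a false alarm. When both distributions are known, the CUSUM rule [1] with mean time $\gamma$ to false alarm has delay asymptotic to $\log\gamma/\mathrm{KL}(p_1\|p_0)$, and no rule does better [2]. For complex data, the distributions must first be learned.

Zhou, Xie, Peng and Zhu [3] proposed learning their scores by denoising score matching at a noise level $\sigma$. For a threshold $\tau$, their main theorem bounds the delay by
$$\frac{\tau}{D_F(p_1\|p_0)-\mathrm{err}(\sigma)}+O(1),$$
where $D_F$ is the Fisher divergence. The term $\mathrm{err}(\sigma)$ collects assumed bounds on estimation, perturbation and divergence errors. No relation between $\tau$ and the false alarm rate is proved. The authors leave open how the error depends on $\sigma$ and which $\sigma$ is optimal.

This paper strengthens that guarantee, using a different detection statistic, and answers both questions in the minimax sense. The main tool is a stability inequality: two distributions whose scores nearly agree at finitely many noise levels are close in total variation at the smallest level.

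Our contributions are: (*i*) offline and online delay bounds with false alarm control, in which the Kullback–Leibler divergence replaces the Fisher divergence and no perturbation, variance or divergence condition is needed; (*ii*) the critical noise scale for a single level, and the minimax error above it; (*iii*) upper and lower bounds on the minimax error for every number of levels and every dimension.

**Related work.** Score-based CUSUM [4] and its matrix-weighted extension [5] assume exact scores and are not optimal in general. The procedure of [6] approaches the optimal delay, but needs exact unnormalized densities. The closest detector is that of [7], which integrates Hyvärinen scores over a continuum of noise levels. Its drift is proportional to a Kullback–Leibler divergence. However, its guarantees assume that the stream follows the empirical reference distributions, and its delay also involves a Cramér root.

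The insensitivity of scores to mixture weights is well known, as is the use of several noise levels to correct it [8]–[10]. Scores that are accurate over a continuum or a fine grid of levels are known to determine a distribution [11]–[13]. Our Lemma 1 allows arbitrary gaps between levels. Xun and Price [14] used random codebooks to show that sampling with polynomially many queries requires about $\sqrt d$ levels. The lower bound in Theorem 4(b) uses the same mechanism. The classical tools we borrow are credited where they appear.

## II. Problem Setup

The observations $x_1,x_2,\ldots\in\mathbb R^d$ are independent, with law $p_0$ before an unknown time $\nu$ and law $p_1$ from time $\nu$ on. These laws need not have densities. Let $\mathcal F_t$ contain the observations and any independent auxiliary randomness up to time $t$. For a stopping time $T$, define
$$\mathrm{ARL}=\mathbb E_\infty[T],\qquad \mathrm{WADD}=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}].$$
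We seek a small WADD subject to $\mathrm{ARL}\ge\gamma>1$.

Throughout, $|\cdot|$ is the Euclidean norm, $B_R$ is the closed ball of radius $R$ about the origin, $Z$ is a standard Gaussian vector, and $\Phi$ is the standard normal distribution function. We write $\varphi_\sigma$ for the density of $\sigma Z$ and $p_\sigma=p*\varphi_\sigma$. The total variation distance $\mathrm{TV}$ is half the $L^1$ distance.

## III. Proposed Method

### A. Preliminaries

Fix a radius $R$ and noise levels $\sigma_1>\dots>\sigma_K>0$. The setting of [3] is $K=1$. A *score model* $\hat s$ consists of measurable vector fields $\hat s(\cdot,\sigma_k)$, which need not be gradients or differentiable. The *residual* of a distribution $q$ is
$$\mathrm{res}(q;\hat s)=\max\Big\{q(B_R^c),\ \max_k\ \sigma_k\,\mathbb E_{y\sim q_{\sigma_k}}\big|\hat s(y,\sigma_k)-\nabla\log q_{\sigma_k}(y)\big|\Big\}.$$

Training controls the score terms. By Vincent's identity [15] and Cauchy–Schwarz, the $k$th term is at most $\varepsilon$ whenever the denoising loss $\mathbb E_{x\sim q}|\sigma_k\hat s(x+\sigma_kZ,\sigma_k)+Z|^2$ is within $\varepsilon^2$ of its minimum. That term also equals $\sigma_k\int|q_{\sigma_k}\hat s-\nabla q_{\sigma_k}|$, so the residual is convex in $q$.

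For $M>0$, we truncate the variational form of the Kullback–Leibler divergence [16]:
$$F(g;P,Q)=\mathbb E_P[g]-\mathbb E_Q[e^g]+1,\qquad D_M(P\|Q)=\sup_{|g|\le M}F(g;P,Q).$$
Pointwise maximization shows that the log-likelihood ratio, clipped to $[-M,M]$, attains the supremum. Thus $D_M=\mathrm{KL}$ when no clipping occurs, and in general $D_M\uparrow\mathrm{KL}$ as $M\to\infty$.

### B. Proposed Method: Certified Score CUSUM

The detector adds an independent copy $\xi_t$ of a noise vector $\xi$ to each observation. Write $\tilde p$ for the law of $x+\xi$ when $x\sim p$. Given an accuracy $\varepsilon$, call $(\xi,\delta)$ *admissible* if, for all $p$, $q$ and $\hat s$,
$$\mathrm{res}(p;\hat s)\le\varepsilon\ \text{ and }\ \mathrm{res}(q;\hat s)\le\varepsilon\quad\Longrightarrow\quad\mathrm{TV}(\tilde p,\tilde q)\le\delta.$$
Lemma 1 provides explicit admissible pairs.

**Algorithm 1 (offline).** The inputs are score models $\hat s_0,\hat s_1$, an admissible pair $(\xi,\delta)$, and the numbers $M$ and $\gamma$.

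1. For $i=0,1$, choose any distribution $q_i$ with $\mathrm{res}(q_i;\hat s_i)\le\varepsilon$.
2. Let $g$ be $\log(\tilde q_1/\tilde q_0)$ clipped to $[-M,M]$, with $g=0$ where both densities vanish. Set $z=\mathbb E_{\tilde q_0}[e^g]-1+e^M\delta$.
3. Starting from $\mathcal S_0=0$, compute $\Delta_t=g(x_t+\xi_t)-z$ and $\mathcal S_t=\mathcal S_{t-1}^++\Delta_t$.
4. Stop at $T=\inf\{t:\mathcal S_t\ge\log\gamma\}$.

Clipping as a protection against total variation error is due to Huber [17].

In the *online* version, the post-change model $\hat s_{1,t}$ is trained on data up to time $t-1$. Before observing $x_t$, we recompute $q_1$, $g$ and $z$ as measurable functions of the past. If Step 1 is infeasible for $\hat s_{1,t}$, we take $q_1=q_0$.

## IV. Theoretical Analysis

We first bound the delay and then show how far the bound can be improved. All proofs are in Appendix A.

**Assumption 1.** $\mathrm{res}(p_i;\hat s_i)\le\varepsilon$ for $i=0,1$.

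Our statements are conditional on the reference data, so they hold with at least the probability that training achieves Assumption 1. Each model needs to be accurate only under the distribution on which it is trained. In [3], both models must instead be accurate under $p_1$.

Define the amplification factor
$$A=\frac{7}{\Phi(-R/\sigma_1)}+306\sum_{k=2}^Ke^{20\Gamma_k},\qquad \Gamma_k=\frac{(\sigma_{k-1}-\sigma_k)^2}{\sigma_{k-1}\sigma_k}\,\min\Big\{d,\frac{R^2}{\sigma_{k-1}\sigma_k}\Big\}.$$
Let $U\in\mathbb R^d$ have independent coordinates with density $\frac3{2\pi}(\sin u/u)^4$. Then $\mathbb E|U|^2=3d/4$.

**Lemma 1.** *If $\mathrm{res}(p;\hat s)\le\varepsilon$ and $\mathrm{res}(q;\hat s)\le\varepsilon$, then $\mathrm{TV}(p_{\sigma_K},q_{\sigma_K})\le A\varepsilon$. Consequently, the pairs*
$$\big(\sigma_KZ,\ A\varepsilon\big)\qquad\text{and}\qquad\big(\omega U,\ e^{11d\sigma_K^2/\omega^2}A\varepsilon\big),\quad 0<\omega\le\sigma_K,$$
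*are admissible.*

The second pair allows monitoring with less noise than was used in training.

**Theorem 1 (ARL and WADD with offline score estimate).** *Under Assumption 1, Algorithm 1 satisfies $\mathrm{ARL}\ge\gamma$ and*
$$\mathrm{WADD}\le\frac{\log\gamma+M+1}{D_M(\tilde p_1\|\tilde p_0)-4e^M\delta}$$
*whenever the denominator is positive. If $dp_1/dp_0=e^\ell$ for a $G$-Lipschitz function $\ell:\mathbb R^d\to[-M,M]$, the denominator is at least*
$$\mathrm{KL}(p_1\|p_0)-4e^M\delta-\tfrac12e^{3M}G^2\,\mathbb E|\xi|^2.\tag{1}$$

The two terms subtracted in (1) are explicit estimation and perturbation errors. As they vanish, the coefficient of $\log\gamma$ tends to the optimal value for known distributions [2]. The estimation term is linear in $\varepsilon$ for every choice of levels.

**Theorem 2 (ARL and WADD with online score estimate).** *If $\mathrm{res}(p_0;\hat s_0)\le\varepsilon$, the online procedure has $\mathrm{ARL}\ge\gamma$, however $\hat s_{1,t}$ is trained. Suppose also that, for some window size $w$ and some $\beta\ge0$,*
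$$\mathbb P_\nu\big(\mathrm{res}(p_1;\hat s_{1,t})>\varepsilon\mid\mathcal F_{t-w-1}\big)\le\beta\qquad\text{for all }\nu\text{ and }t\ge\nu+w.$$
*Then, whenever the denominator is positive,*
$$\mathrm{WADD}\le\frac{\log\gamma+(w+1)(M+1)}{D_M(\tilde p_1\|\tilde p_0)-4e^M\delta-4M\beta}.$$

The online bound of [3] contains a term of order $\sqrt\tau$, which is absent here.

We now ask for the smallest possible error. Let $\mathcal C$ be the class of pairs $(p_0,p_1)$ supported in $B_R$ for which $dp_1/dp_0=e^\ell$ with $\ell:\mathbb R^d\to[-1,1]$ $G$-Lipschitz. A *detector* maps $(\hat s_0,\hat s_1,\gamma)$ to a possibly randomized stopping time, with no limit on computation. It is *valid* if $\mathrm{ARL}\ge\gamma$ for all pairs in $\mathcal C$ and all models satisfying Assumption 1. The *minimax error* is
$$\mathcal E(\sigma_1,\dots,\sigma_K)=\inf_{\text{valid detectors}}\ \sup\Big[\mathrm{KL}(p_1\|p_0)-\liminf_{\gamma\to\infty}\frac{\log\gamma}{\mathrm{WADD}}\Big],$$
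where the supremum runs over the same pairs and models. It is the best error term achievable in a guarantee of the form $\mathrm{WADD}\le(1+o(1))\log\gamma/(\mathrm{KL}-\text{error})$.

From now on, assume $0<\varepsilon\le1/(2d)$ and put
$$L=\log(1/\varepsilon),\qquad\sigma_c=R/\sqrt{2L}.$$

**Theorem 3 (Optimal noise scale).** *Let $K=1$.*

*(a) If $\sigma\le\sigma_c$, then $\mathcal E(\sigma)\ge\min\{1,2GR\}^2/18$. In fact, for some pair with at least this divergence and some models satisfying Assumption 1, every valid detector has $\mathrm{WADD}\ge\gamma$.*

*(b) Fix $\eta>0$. For all sufficiently small $\varepsilon$ and all $\sigma\ge(1+\eta)\sigma_c$,*
$$\mathcal E(\sigma)\asymp\min\Big\{1,\ \frac{\log(e\sigma/\sigma_c)}{L}\Big\}^2.$$
*The implied constants and the required bound on $\varepsilon$ depend only on $\eta$, $d$ and $GR$.*

Thus any fixed multiple of $\sigma_c$ larger than one gives the optimal order $L^{-2}$. No smaller multiple gives a vanishing error, and the optimal order is lost if $\sigma/\sigma_c\to\infty$.

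Next, let $\mathcal E_K$ be the infimum of $\mathcal E$ over all choices of $K$ levels.

**Theorem 4 (Several noise levels).** *There are universal constants $c,C>0$ such that the following hold for all $d$ and $K$.*

*(a) If $L\ge160d$, then*
$$c\min\Big\{1,(GR)^2\Big(\frac{cd}L\Big)^{2K}\Big\}\le\mathcal E_K\le C(GR)^2\Big(\frac{80d}L\Big)^{2K}+CK\sqrt\varepsilon.$$

*(b) If $L\le160d$, then*
$$c\min\big\{1,(GR)^2e^{-CK\sqrt{L/d}}\big\}\le\mathcal E_K\le C(GR)^2e^{-cK\sqrt{L/d}}+CK\sqrt\varepsilon.$$

Algorithm 1 attains the upper bounds in Theorems 3 and 4.

**Remark.** The two sides of the noise tradeoff behave differently. Too little noise hides the weights of separated modes, and detection fails abruptly. Too much noise hides fine structure, and the error grows only logarithmically in $\sigma$. If $n$ training samples give $\varepsilon=n^{-a}$, the critical scale is $R/\sqrt{2a\log n}$. No single level gives an error polynomial in $\varepsilon$. For fixed $d$ and $GR$, Theorem 4(a) shows that $\Theta(L/\log L)$ levels are necessary and sufficient to reach error $\varepsilon^{1/3}$.

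## V. Conclusion

The accuracy delivered by denoising score matching suffices for both false alarm control and a Kullback–Leibler delay bound. We have made the error in this bound explicit, located the optimal noise scale, and quantified the benefit of additional noise levels.

The results are statistical. Step 1 of Algorithm 1 is a convex feasibility problem over measures, and we do not claim that it can be solved efficiently in high dimension. The detector needs known bounds $R$ and $\varepsilon$, and the numerical constants are not optimized. The lower bounds are worst-case over accurate score models and concern detectors that use the reference data only through those models.

## Appendix A. Detailed Proofs for Section IV

We first establish three technical lemmas. Lemma 2 is a deconvolution kernel estimate of the classical kind [18], and Lemmas 3 and 4 supply the lower bounds. The proofs of Lemma 1 and Theorems 1–4 follow in order.

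**Lemma 2.** *For $0<\omega\le\sigma$, the density of $\omega U$ equals $\mathsf k*\varphi_\sigma$ for an even function $\mathsf k$ with $\|\mathsf k\|_1\le e^{11d\sigma^2/\omega^2}$.*

*Proof.* By taking products and rescaling, we may assume $d=1$, $\omega=1$ and $\lambda=\sigma^2\ge1$. The characteristic function $\phi$ of $U$ is $C^1$, vanishes outside $[-4,4]$, and satisfies $|\phi|,|\phi'|\le1$. Define $\hat{\mathsf k}(u)=\phi(u)e^{\lambda u^2/2}$. Cauchy–Schwarz and Plancherel give
$$\|\mathsf k\|_1^2\le\pi\int(1+x^2)\mathsf k^2=\tfrac12\int\big(|\hat{\mathsf k}|^2+|\hat{\mathsf k}'|^2\big)\le4\big(1+(1+4\lambda)^2\big)e^{16\lambda}\le e^{22\lambda}.\qquad\blacksquare$$

For distributions $P_+,P_-$ on $B_R$, the *separation* $\zeta$ is the distance between their supports. Put
$$m=\frac{P_++P_-}2,\qquad\mu=\frac{P_+-P_-}2,\qquad h_\sigma=\frac{\mu_\sigma}{m_\sigma},\qquad V_\sigma=\|\mu_\sigma\|_1,\qquad J(\sigma)=\sigma\int m_\sigma|\nabla h_\sigma|.$$
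Here $V_\sigma=\mathrm{TV}(P_{+,\sigma},P_{-,\sigma})$ is nonincreasing in $\sigma$. Call the pair *hidden at $\sigma$* if $J(\sigma)\le2\varepsilon$.

**Lemma 3.** *(a) If a pair with separation $\zeta>0$ is hidden at all of $\sigma_1,\dots,\sigma_K$, then $\mathcal E\ge\min\{1,G\zeta\}^2/18$.*

*(b) If $V_a\ge1-\varepsilon^4$, the pair is hidden at every $\sigma\le a$. If $V_b\le\varepsilon^4$, it is hidden at every $\sigma\ge b\sqrt{1+1/d}$.*

*Proof.* (a) Let $\theta=\min\{1,G\zeta\}/3$, $p_0=m$ and $p_1=m+\theta\mu$. The log-likelihood ratio equals $\log(1\pm\theta)$ on the two supports. These values lie in $[-1,1]$ and differ by at most $3\theta\le G\zeta$. By Lipschitz extension and clipping, both $(p_0,p_1)$ and $(p_1,p_0)$ belong to $\mathcal C$.

Take $\hat s_0=\hat s_1$ to be the exact scores of $m$. Since $p_{1,\sigma}=(1+\theta h_\sigma)m_\sigma$, the residual of $p_1$ is $\theta\max_kJ(\sigma_k)\le\varepsilon$. Assumption 1 therefore holds for both orderings.

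Validity for $(p_1,p_0)$ forces $\mathbb E[T]\ge\gamma$ when all observations follow $p_1$. For $(p_0,p_1)$, this expectation is the delay at $\nu=1$, so $\mathrm{WADD}\ge\gamma$. Pinsker's inequality gives $\mathcal E\ge\mathrm{KL}(p_1\|p_0)\ge\theta^2/2$.

(b) Let $\iota$ be a uniform sign, $X\sim P_\iota$ and $Y=X+\sigma Z$. Then $h_\sigma(Y)=\mathbb E[\iota\mid Y]$, and differentiation gives $\sigma\nabla h_\sigma(Y)=-\mathrm{Cov}(\iota,Z\mid Y)$. By Cauchy–Schwarz,
$$J(\sigma)\le\sqrt{d\,\mathbb E[1-h_\sigma(Y)^2]}\le\sqrt{2d(1-V_\sigma)}.$$
For $\sigma\ge b\sqrt{1+1/d}$, use $m_\sigma\nabla h_\sigma=\nabla\mu_\sigma-h_\sigma\nabla m_\sigma$ and $\mu_\sigma=\mu_b*\varphi_{\sqrt{\sigma^2-b^2}}$. These give
$$J(\sigma)\le\frac{\sigma\sqrt d\,V_b}{\sqrt{\sigma^2-b^2}}+\mathbb E\big[|h_\sigma(Y)|\,|Z|\big]\le\sqrt{d(d+1)}\,V_b+\sqrt{dV_b}\le3d\sqrt{V_b}.$$
Both claims now follow from $\varepsilon\le1/(2d)$. ∎

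Part (b) of the next lemma combines finite differences with a coset construction from secret sharing [19]. Part (c) uses standard random coding and soft covering estimates [20], [21].

**Lemma 4.** *(a) The point masses at $\pm Re_1$ are hidden at every $\sigma\le\sigma_c$.*

*(b) For every integer $N\ge1$ and every $0<s\le R/(N\sqrt d)$, there is a pair with $\zeta\ge s\sqrt{d/20}$ such that, for all $\sigma$,*
$$1-V_\sigma\le2^{1+d/2}e^{-ds^2/(320\sigma^2)},\qquad V_\sigma\le\Big[2^{10}\Big(\frac{s\sqrt N}{2\sigma}\Big)^N\Big]^{d/20}.$$

*(c) Suppose $\lambda=4\sqrt{L/d}\le1/50$ and $0<a\le R/(2\sqrt d)$. There is a pair with $\zeta\ge a\sqrt d/4$ that is hidden at every $\sigma\notin(a,ae^{16\lambda})$.*

*Proof.* (a) Here $h_\sigma(y)=\tanh(Ry_1/\sigma^2)$. Bounding the density of $Z_1$ by $1/\sqrt{2\pi}$ gives
$$J(\sigma)=\frac R\sigma e^{-R^2/(2\sigma^2)}\,\mathbb E[\operatorname{sech}(RZ_1/\sigma)]\le\sqrt{\pi/2}\;e^{-R^2/(2\sigma^2)}\le2\varepsilon.$$

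(b) Let $n=\lfloor d/2\rfloor$, and draw $v_0,\dots,v_n$ independently and uniformly from $\mathbb F_2^d$. Put
$$\mathsf C=\{v_1,\dots,v_n\}^\perp,\qquad \mathsf C_\pm=\{c\in\mathsf C:(-1)^{\langle v_0,c\rangle}=\pm1\}.$$
A fixed word belongs to each of $\mathsf C_-$ and $v_0+\mathsf C^\perp$ with probability at most $2^{-d/2}$, and zero never belongs to $\mathsf C_-$. At most $2^{0.29d}$ words have weight at most $d/20$, and zero is the only one when $d<20$. By a union bound, we can fix the $v_i$ so that every word in either set has weight greater than $d/20$. In particular $v_0\notin\mathsf C^\perp$, so $|\mathsf C_+|=|\mathsf C_-|$.

Let $\mathsf b_0$ be the law of $s\cdot\mathrm{Bin}(N,1/2)$. Let $\mathsf b_1$ be the signed measure obtained by multiplying its mass at $sj$ by $(-1)^j$. Then $\mathsf b_0+\mathsf b_1$ and $\mathsf b_0-\mathsf b_1$ are the conditional laws given that $j$ is even and odd. Define $P_\pm$ as the average of $\bigotimes_i(\mathsf b_0+(-1)^{c_i}\mathsf b_1)$ over $c\in\mathsf C_\pm$.

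Both supports lie in $[0,Ns]^d\subset B_R$. Points from different supports differ in parity in more than $d/20$ coordinates, which gives the separation. Since $\mathbb Ee^{|Z|^2/4}=2^{d/2}$, the first inequality follows from $1-V_\sigma\le2\,\mathbb P(\sigma|Z|\ge\zeta/2)$.

Expanding the products and using orthogonality of characters gives
$$\mu=\sum_{u\in v_0+\mathsf C^\perp}\ \bigotimes_i\mathsf b_{u_i}.$$
Convolution with $\mathsf b_1$ is $2^{-N}$ times an $N$th finite difference of step $s$. The $N$th Hermite polynomial has second moment $N!$, so in one dimension
$$\|\mathsf b_1*\varphi_\sigma\|_1\le(s/2)^N\|\varphi_\sigma^{(N)}\|_1\le\Big(\frac s{2\sigma}\Big)^N\sqrt{N!}\le\Big(\frac{s\sqrt N}{2\sigma}\Big)^N.$$
If the right side exceeds one, the second inequality is trivial. Otherwise it follows because the sum has at most $2^{d/2}$ terms, each with more than $d/20$ factors $\mathsf b_1$.

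(c) Let $X\sim\mathcal N(0,a^2I)$, $Y=X+\sigma Z$ and $\bar\varphi_\sigma=\varphi_{\sqrt{a^2+\sigma^2}}$. Put
$$i_\sigma=\log\frac{\varphi_\sigma(Y-X)}{\bar\varphi_\sigma(Y)},\qquad I_\sigma=\frac d2\log\Big(1+\frac{a^2}{\sigma^2}\Big).$$
The variable $i_\sigma-I_\sigma$ is a sum of $d$ independent terms. Each is $a/\sqrt{a^2+\sigma^2}$ times a product of two independent standard normals. Hence
$$\mathbb Ee^{\pm\lambda(i_\sigma-I_\sigma)}\le(1-\lambda^2)^{-d/2}\le e^{d\lambda^2}.$$

Set $b=ae^{15\lambda}\le\sqrt2a$. On $[a,b]$, the derivative of $I_\sigma$ with respect to $\log\sigma$ is at most $-d/3$, so $I_b\le I_a-5d\lambda$. Since $d\lambda\ge1$ and $I_a\ge3d\lambda$, there is an integer $n$ with
$$I_a-3d\lambda\le\log n\le I_a-2d\lambda.$$

Draw $n$ independent copies $X_j$ of $X$ and independent uniform signs $\iota_j$. Delete $X_j$ if $|X_j|>2a\sqrt d$, or if another point is within $a\sqrt d/4$ of it. Let $\nu_\pm$ put mass $1/n$ on each remaining point of sign $\pm$. Write $\vartheta=e^{-d\lambda^2/2}=\varepsilon^8$ and $\varphi_{\sigma,j}=\varphi_\sigma(\cdot-X_j)$. We bound three quantities.

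- The deleted fraction $E_1$ satisfies $\mathbb EE_1\le2^{d/2}e^{-d}+n(e/32)^{d/2}\le2\vartheta$, by chi-square Chernoff bounds and $n\le2^{d/2}$.
- Let $E_2=\int\min(\nu_{+,a},\nu_{-,a})$. It is at most $\frac1n\sum_j\int\min(\varphi_{a,j},\sum_{l\ne j}\varphi_{a,l})$. Using $\min(u,v)\le u^{1-\lambda}v^\lambda$ and Jensen's inequality, $\mathbb EE_2\le n^\lambda\,\mathbb Ee^{-\lambda i_a}\le\vartheta$.
- Let $E_3=\|\frac1n\sum_j\iota_j\varphi_{b,j}\|_1$. Averaging over signs bounds the integrand by $\frac1n(\sum_j\varphi_{b,j}^2)^{1/2}\le\frac1n(\sum_j\varphi_{b,j}^{1+\lambda})^{1/(1+\lambda)}$. Jensen's inequality, over the points and then under $\bar\varphi_b$, gives $\mathbb EE_3\le(n^{-\lambda}\mathbb Ee^{\lambda i_b})^{1/(1+\lambda)}\le\vartheta$.

Fix an outcome with $E_1+E_2+E_3\le4\vartheta$. The total masses of $\nu_\pm$ sum to $1-E_1$ and differ by at most $E_1+E_3$. Their distances from $1/2$ therefore sum to at most $4\vartheta\le1/4$. Normalize $\nu_\pm$ to obtain $P_\pm$. Then $1-V_a\le4E_2\le16\vartheta$ and $V_b\le E_1+E_3+4\vartheta\le8\vartheta$. Both are at most $\varepsilon^4$, and Lemma 3(b) applies because $e^\lambda\ge\sqrt{1+1/d}$. ∎

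### Proof of Lemma 1

We use three facts about Gaussians. For smooth bounded $f$, the Maurey–Pisier inequality [22] states that
$$\mathbb E|f(Z)-\mathbb Ef(Z)|\le\sqrt{\pi/2}\;\mathbb E|\nabla f(Z)|.\tag{2}$$
The other two are elementary:
$$\int\min\{\varphi_\sigma(y-x),\varphi_\sigma(y-x')\}\,dy=2\Phi\Big(-\frac{|x-x'|}{2\sigma}\Big),\qquad\frac1{\Phi(-r)}\le7e^{r^2}\quad(r\ge0).\tag{3}$$

Let $m=(p+q)/2$ and $X\sim m$. Add independent Gaussian increments to form a chain $X\to Y_K\to\dots\to Y_1$ with $Y_k\sim m_{\sigma_k}$. Define
$$h_k=\frac{p_{\sigma_k}-q_{\sigma_k}}{p_{\sigma_k}+q_{\sigma_k}},\qquad f_k(x)=\mathbb E\,h_k(x+\sigma_kZ).$$
Both functions are bounded by one. Moreover, $\mathbb E[h_k(Y_k)\mid Y_{k-1}]=h_{k-1}(Y_{k-1})$ and $\mathrm{TV}(p_{\sigma_K},q_{\sigma_K})=\mathbb E|h_K(Y_K)|$.

*Step 1: $h_k(Y_k)$ is nearly a function of $X$.* Write $\sigma=\sigma_k$. Since $(1-h_k)p_\sigma=(1+h_k)q_\sigma$,
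$$m_\sigma\nabla h_k=\tfrac12(1-h_k)(\nabla p_\sigma-p_\sigma\hat s)-\tfrac12(1+h_k)(\nabla q_\sigma-q_\sigma\hat s).$$
Thus $\sigma_k\mathbb E|\nabla h_k(Y_k)|\le2\varepsilon$. Applying (2) conditionally on $X$ gives
$$\mathbb E|h_k(Y_k)-f_k(X)|\le3\varepsilon.\tag{4}$$

*Step 2: the largest level.* Let $a_1(x)=\mathbb E|h_1(x+\sigma_1Z)-f_1(x)|$. For $x,x'\in B_R$, integrate
$$|f_1(x)-f_1(x')|\le|f_1(x)-h_1(y)|+|h_1(y)-f_1(x')|$$
against the minimum in (3). This yields
$$2\Phi(-R/\sigma_1)\,|f_1(x)-f_1(x')|\le a_1(x)+a_1(x').$$
We have $\mathbb Ef_1(X)=0$ and $m(B_R^c)\le\varepsilon$. With $X'$ an independent copy of $X$, it follows that
$$\mathbb E|f_1(X)|\le\mathbb E|f_1(X)-f_1(X')|\le\frac{3\varepsilon}{\Phi(-R/\sigma_1)}+4\varepsilon.\tag{5}$$

*Step 3: consecutive levels.* Fix $k\ge2$ and write $f=f_k-f_{k-1}$, $\sigma=\sigma_{k-1}$, $\sigma'=\sigma_k$ and $\rho=\sigma/\sigma'$. We claim that
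$$\mathbb E|f(X)|\le306\,e^{20\Gamma_k}\varepsilon.\tag{6}$$

Let $W=h_k(Y_k)-h_{k-1}(Y_{k-1})$. By (4), $\mathbb E|f(X)-W|\le6\varepsilon$. We have $\mathbb E[W\mid Y_{k-1}]=0$. By the Markov property, $\mathbb E[W\mid X,Y_k]=H(Y_k)$ for some function $H$. Conditional Jensen gives
$$\mathbb E\big|\mathbb E[f(X)\mid Y_{k-1}]\big|\le6\varepsilon,\qquad\mathbb E|f(X)-H(Y_k)|\le6\varepsilon.\tag{7}$$
So $f(X)$ is almost invisible at noise $\sigma$ and almost recoverable at noise $\sigma'$. We show that this forces $f$ to be small.

Let $a(x)=\mathbb E|f(x)-H(x+\sigma'Z)|$. For $\alpha\in(0,1)$, put
$$S=\{x\in B_R:a(x)<\alpha|f(x)|\}.$$
Then $\mathbb E[|f(X)|;X\notin S]\le6\varepsilon/\alpha+2\varepsilon$. Let $\psi=\operatorname{sign}H$, with $\operatorname{sign}0=1$. Markov's inequality gives
$$\mathbb P\big(\psi(x+\sigma'Z)\ne\operatorname{sign}f(x)\big)<\alpha\qquad(x\in S).\tag{8}$$

Suppose that $\chi$ is a bounded function for which $v=\chi*\varphi_\sigma$ satisfies
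$$|v|\le1\text{ everywhere},\qquad v\operatorname{sign}f\ge\tfrac12\text{ on }S.\tag{9}$$
By (7),
$$\tfrac12\mathbb E[|f(X)|;X\in S]-\mathbb E[|f(X)|;X\notin S]\le\mathbb E[f(X)v(X)]=\mathbb E[f(X)\chi(Y_{k-1})]\le6\varepsilon\|\chi\|_\infty.$$
Therefore
$$\mathbb E|f(X)|\le\big(12\|\chi\|_\infty+18/\alpha+6\big)\varepsilon.\tag{10}$$
It remains to choose $\alpha$ and $\chi$.

*Case 1: $R^2/(\sigma\sigma')\le d$ or $\rho\le4$.* Set $\chi(y)=\psi(ty)$, where $t=1/\rho$ if $R^2/(\sigma\sigma')\le d$, and $t=1$ otherwise. For $x\in B_R$, let $P$ and $Q$ be the laws of $t(x+\sigma Z)$ and $x+\sigma'Z$. For the two choices of $t$, respectively,
$$\mathrm{KL}(P\|Q)\le\frac{R^2(\sigma-\sigma')^2}{2\sigma^2\sigma'^2}=\frac{\Gamma_k}2,\qquad\mathrm{KL}(P\|Q)=\frac d2(\rho^2-1-2\log\rho)\le d(\rho-1)^2\le4\Gamma_k.$$
Take $\alpha=e^{-16\Gamma_k}/16$. For any event $E$, data processing gives
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.$$
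By (8), the event $\{\psi\ne\operatorname{sign}f(x)\}$ thus has $P$-probability at most $1/4$ for $x\in S$. This proves (9), and (10) gives (6).

*Case 2: $R^2/(\sigma\sigma')>d$ and $\rho>4$.* Here $\Gamma_k\ge9d\rho/16$. Take $r=\sqrt{3d\rho}$ and $\alpha=\Phi(-r)$, and split $S$ into $S_\pm$ according to the sign of $f$.

For $x\in S_+$ and $x'\in S_-$, the two error probabilities in (8) sum to less than $2\Phi(-r)$. By (3), their sum is at least $2\Phi(-|x-x'|/(2\sigma'))$. Hence $|x-x'|>2r\sigma'$.

Let $\psi^*$ equal $1$ at distance less than $r\sigma'$ from $S_+$, and $-1$ elsewhere. With $\omega=\sqrt{\sigma\sigma'}$,
$$\mathbb P(|\omega U|\ge r\sigma')\le\frac{3d\omega^2/4}{r^2\sigma'^2}=\frac14.$$
So $v(x)=\mathbb E\psi^*(x+\omega U)$ satisfies (9). By Lemma 2, $v=\chi*\varphi_\sigma$ with $\chi=\psi^**\mathsf k$ and $\|\chi\|_\infty\le e^{11d\rho}$. Now (3) and (10) give
$$\mathbb E|f(X)|\le(12e^{11d\rho}+126e^{3d\rho}+6)\varepsilon\le144\,e^{20\Gamma_k}\varepsilon,$$
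which proves (6).

*Step 4: summation.* Add (4) at $k=K$, (5), and (6) for $k=2,\dots,K$. Since $\Phi(-R/\sigma_1)\le1/2$, we obtain $\mathbb E|h_K(Y_K)|\le A\varepsilon$. Admissibility of the second pair follows from Lemma 2 and Young's inequality. ∎

### Proof of Theorems 1 and 2

The offline procedure is the online one with $w=\beta=0$, so we treat them together.

*False alarms.* Admissibility gives $\mathbb E_{\tilde p_0}[e^g]\le1+z$. Hence
$$\mathbb E_\infty[e^{\Delta_t}\mid\mathcal F_{t-1}]\le(1+z)e^{-z}\le1.$$
Consider the Shiryaev–Roberts statistic $\mathcal R_0=0$, $\mathcal R_t=(1+\mathcal R_{t-1})e^{\Delta_t}$. Then $\mathcal R_t-t$ is a supermartingale, and $\mathcal R_t\ge e^{\mathcal S_t}$ for $t\ge1$ by induction. Optional stopping gives $\mathbb E_\infty[T\wedge n]\ge\gamma\,\mathbb P_\infty(T\le n)$. If $T$ is almost surely finite, letting $n\to\infty$ gives $\mathrm{ARL}\ge\gamma$. Otherwise the ARL is infinite.

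*Drift.* Let $t\ge\nu+w$, and let $\delta_t=\mathrm{TV}(\tilde p_1,\tilde q_1)$ for the fit used at time $t$. Uniformly over $|g|\le M$, changing $P$ alters $F(g;P,Q)$ by at most $2M$ times the total variation distance. Changing $Q$ alters it by at most $e^M$ times that distance. Therefore
$$\begin{aligned}\mathbb E_\nu[\Delta_t\mid\mathcal F_{t-1}]&=F(g;\tilde p_1,\tilde q_0)-e^M\delta\\&\ge D_M(\tilde q_1\|\tilde q_0)-2M\delta_t-e^M\delta\\&\ge D_M(\tilde p_1\|\tilde p_0)-4M\delta_t-2e^M\delta.\end{aligned}$$
Since $\mathbb E_\nu[\delta_t\mid\mathcal F_{t-w-1}]\le\delta+\beta$ and $2M\le e^M$,
$$\mathbb E_\nu[\Delta_t\mid\mathcal F_{t-w-1}]\ge D:=D_M(\tilde p_1\|\tilde p_0)-4e^M\delta-4M\beta.$$

*Delay.* We use the window argument of [23], also employed in [3]. Condition on $\mathcal F_{\nu-1}$ and renumber time so that $\nu=1$. Let $T'$ be the first $t>w$ with $\sum_{j=w+1}^t\Delta_j\ge\log\gamma$. The CUSUM statistic dominates this sum, so the delay is at most $T'$.

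Put $T_n=T'\wedge n$. Because $z\ge-1$, every increment is at most $M+1$. Thus
$$\sum_{t=w+1}^{T_n+w}\Delta_t\le\log\gamma+(w+1)(M+1).$$
The event $\{t\le T_n+w\}$ belongs to $\mathcal F_{t-w-1}$, so the left side has expectation at least $D\,\mathbb E[T_n]$. Letting $n\to\infty$ proves both delay bounds.

*Perturbation error.* Let $X\sim p_0$, $Y=X+\xi$ and $\Lambda=e^{\ell(X)}$. The likelihood ratio of $Y$ is $\mathbb E[\Lambda\mid Y]\in[e^{-M},e^M]$, so $D_M(\tilde p_1\|\tilde p_0)=\mathrm{KL}(\tilde p_1\|\tilde p_0)$. On this interval, $(u\log u)''\le e^M$. Taylor's formula and the least-squares property of conditional expectation give
$$\mathrm{KL}(p_1\|p_0)-\mathrm{KL}(\tilde p_1\|\tilde p_0)\le\tfrac12e^M\,\mathbb E\operatorname{Var}(\Lambda\mid Y)\le\tfrac12e^M\,\mathbb E\big(e^{\ell(X)}-e^{\ell(Y)}\big)^2\le\tfrac12e^{3M}G^2\,\mathbb E|\xi|^2.$$
This proves (1). ∎

Taking $M=1$, every admissible pair gives
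$$\mathcal E\le4e\delta+\tfrac12e^3G^2\,\mathbb E|\xi|^2.\tag{11}$$
The last computation, with $Y$ replaced by the constant $0$, and the bound $\ell\le1$ also give
$$\mathcal E\le\sup_{\mathcal C}\mathrm{KL}(p_1\|p_0)\le\min\{1,\ e^3(GR)^2/2\}.\tag{12}$$

### Proof of Theorem 3

Part (a) follows from Lemma 4(a) and the proof of Lemma 3(a). For part (b), write $\kappa=\sigma/\sigma_c$.

*Lower bound.* Apply Lemma 4(b) with $N=\lceil180L/\log(e\kappa)\rceil$ and $s=R/(N\sqrt d)$. At $b=\sigma/2$, the inequality $\log(e\kappa)\le\kappa$ gives
$$\frac{s\sqrt N}{2b}=\frac1\kappa\sqrt{\frac{2L}{Nd}}\le(e\kappa)^{-1/2}.$$
Hence $V_b\le(2^{10}\varepsilon^{90})^{d/20}\le\varepsilon^4$, and the pair is hidden at $\sigma$. Its separation is at least $R/(N\sqrt{20})$, so Lemma 3(a) gives the claim.

*Upper bound.* We improve the admissible radius by comparing moments, as in [24]. Let $p$ and $q$ have residual at most $\varepsilon$ for the same model, and let $\mu$ be the restriction of $(p-q)/2$ to $B_R$. Since $R/\sigma\le\sqrt{2L}/(1+\eta)$ and $\log\Phi(-r)\sim-r^2/2$, Lemma 1 gives
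$$\|\mu_\sigma\|_1\le(A+1)\varepsilon\le\varepsilon^{2c_0}$$
for some $c_0=c_0(\eta)\in(0,1)$ and all small $\varepsilon$.

For a unit vector $v$, put $Q_n(y)=\mathbb E(\langle v,y\rangle+\mathrm i\sigma Z')^n$, where $Z'$ is a scalar standard normal. Then $\mathbb EQ_n(x+\sigma Z)=\langle v,x\rangle^n$. Since $\mathbb E|Z_1+\mathrm iZ'|^{2n}=2^nn!$, Jensen's and Minkowski's inequalities give
$$\mathbb E|Q_n(x+\sigma Z)|^2\le(R+\sigma\sqrt{2n})^{2n}\qquad(x\in B_R).$$
By Cauchy–Schwarz, for $n\le L$,
$$\Big|\int\langle v,x\rangle^n\,d\mu\Big|=\Big|\int Q_n\,\mu_\sigma\Big|\le\varepsilon^{c_0}(R+\sigma\sqrt{2n})^n\le\varepsilon^{c_0}(2\kappa R)^n.$$

Let $N=\lfloor c_0L/(3\log(e\kappa))\rfloor$. If $N=0$, (12) suffices. Otherwise, expand $e^{\mathrm i\langle u,x\rangle}$ to degree $N-1$. For $|u|\le N/(e^2R)$, this gives
$$|\hat\mu(u)|\le\varepsilon^{c_0}(2\kappa)^Ne^{R|u|}+\frac{(R|u|)^N}{N!}\le2e^{-N}.$$

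Take $\xi=\omega U$ with $\omega=4e^2R\sqrt d/N$. Its characteristic function vanishes outside this ball of frequencies. By Fourier inversion, $\int_{B_{2R}}|\tilde\mu|\le C_dN^de^{-N}$. The integral outside $B_{2R}$ is at most $\mathbb P(|\xi|>R)\le d\omega^2/R^2$. Hence
$$\mathrm{TV}(\tilde p,\tilde q)\le\varepsilon+C_dN^de^{-N}+d\omega^2/R^2\le C_d'N^{-2}.$$
So $(\xi,C_d'N^{-2})$ is admissible, and (11) gives $\mathcal E(\sigma)=O(N^{-2})$. ∎

### Proof of Theorem 4

*Upper bound in (a).* Let $\rho=L/(80d)\ge2$, and choose
$$\sigma_k=\frac{2R}{\sqrt L}\,\rho^{1-k},\qquad\xi=\omega U,\qquad\omega^2=\sigma_K^2/\rho.$$
Then $\Gamma_k\le d\rho=L/80$, and (3) gives $A\le306K\varepsilon^{-1/4}$. Also $e^{11d\rho}\le\varepsilon^{-1/4}$, so $\delta=306K\sqrt\varepsilon$ is admissible. Finally, $\mathbb E|\xi|^2\le d\omega^2=R^2\rho^{-2K}/20$. Apply (11).

*Upper bound in (b).* Let $t=\sqrt{L/(160d)}\le1$, $z_k=(1+t)^k-1$ and $\sigma_k=R/(z_k\sqrt d)$. Then $R^2/\sigma_1^2=L/160$, and
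$$\Gamma_k=dt^2(1+z_{k-1})^2\min\Big\{1,\frac1{z_{k-1}z_k}\Big\}\le4dt^2=\frac L{40}.$$
Thus $(\sigma_KZ,306K\sqrt\varepsilon)$ is admissible, with $\mathbb E|\xi|^2=R^2/z_K^2$. Use (11) if $(1+t)^K\ge2$, and (12) otherwise. In either case,
$$\mathcal E\le C(GR)^2(1+t)^{-2K}+CK\sqrt\varepsilon,$$
and $(1+t)^{-2K}\le e^{-tK}$.

*Lower bounds.* We exhibit $K+1$ pairs, each hidden outside its own open interval, with the intervals disjoint. Any $K$ levels miss one interval, and Lemma 3(a) then applies to the corresponding pair.

Let $N=\lceil C_0(1+L/d)\rceil$ for a large universal constant $C_0$. Lemma 4(b) gives $V_{s/\sqrt N}\ge1-\varepsilon^4$ and $V_{s\sqrt N}\le\varepsilon^4$. By Lemma 3(b), the pair with spacing $s$ is hidden outside $(s/\sqrt N,\,2s\sqrt N)$. Use the spacings
$$s_j=\frac R{N\sqrt d}\,(2N)^{-j},\qquad j=0,\dots,K-1.$$
The resulting $K$ intervals are disjoint, and they lie below $\sigma_c$ because $Nd\ge8L$. Lemma 4(a) supplies one more pair, hidden outside $(\sigma_c,\infty)$. All separations are at least $(R/3)(2N)^{-K}$, so
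$$\mathcal E_K\ge c\min\{1,(GR)^2(2N)^{-2K}\}.$$
This proves the lower bound in (a). It also proves the one in (b) when $L\ge d/40000$, because $N$ and $\sqrt{L/d}$ then lie between positive universal constants.

If $L<d/40000$, then $\lambda=4\sqrt{L/d}<1/50$. Apply Lemma 4(c) with
$$a_j=\frac R{2\sqrt d}\,e^{-16\lambda j},\qquad j=0,\dots,K.$$
The intervals $(a_j,a_je^{16\lambda})$ are disjoint, and all separations are at least $(R/8)e^{-16\lambda K}$. This proves the remaining case of (b). ∎
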